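# Repeated Twicing at the Boundary: Mean Squared Error and Exact Minimaxity for Analytic Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the boundary mean squared error of twicing estimators. For local polynomial smoothing of degree $p$ with a symmetric, compactly supported kernel, a fixed number of passes leaves the bias in the boundary region at order $h^{p+1}$, so the orders $h^2$ and $h^4$ stated by Jo (1997) do not hold. A growing number of passes does much better. For analytic regression functions and normal errors, the Gaussian Nadaraya-Watson smoother, twiced $O(\log n\log\log n)$ times, attains the asymptotic minimax risk with the exact constant. This holds uniformly over a convex body, including its edges and corners, for every continuous positive design density. The number of twicings is chosen from the smoothness class, and no fixed fraction of it suffices.

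## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon\mid X)=v(X).$$

The covariate has density $f$ on a compact convex set $D\subset\mathbb R^d$ with nonempty interior. Both $f$ and $v$ are continuous and positive on $D$. We wish to estimate $m(x)$, especially for $x$ at or near the boundary.

Write $\mathbf Y=(Y_1,\dots,Y_n)^T$. A linear smoother $\widehat m(x)=s(x)^T\mathbf Y$ generates estimators $\widetilde m_k$ as follows.

Step 1: Put $\widetilde m_1=\widehat m$.

Step 2: Smooth the residuals $Y_i-\widetilde m_k(X_i)$ with the same smoother.

Step 3: Add the result to $\widetilde m_k$ to obtain $\widetilde m_{k+1}$, and return to Step 2.

If $S$ is the matrix with rows $s(X_i)^T$, then

$$\widetilde m_k(x)=s(x)^T\psi(S)\mathbf Y,\qquad \psi(t)=\sum_{j=0}^{k-1}(1-t)^j. \tag{1.1}$$

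The case $k=2$ is the twicing of Tukey (1977) and Stuetzle and Mittal (1979). Twicing $\widetilde m_k$ itself gives $\widetilde m_{2k}$, so $J$ successive twicings amount to $k=2^J$ passes. Abdous (1995) iterated twicing to construct higher-order kernels.

The recursion is also known as $L_2$ boosting (Bühlmann and Yu, 2003). Di Marzio and Taylor (2008) and Cornillon, Hengartner and Matzner-Løber (2008) studied it for kernel smoothers. Park, Lee and Ha (2009) obtained optimal rates for the Nadaraya-Watson smoother with fixed $k$, at interior points and for smooth $f$. At the boundary, Jo (1997) stated that one twicing reduces the bias to order $h^2$ for Nadaraya-Watson and $h^4$ for local linear smoothing. On the other hand, Cavaliere et al. (2026) found that the corresponding bootstrap bias estimate is off by a factor at the boundary, and they rescale it.

Sharp boundary optimality is known for other estimators. Cheng, Fan and Marron (1997) and Gao (2018) treat linear estimators under finite smoothness. For analytic functions, exact minimax constants were obtained with specially constructed estimators by Golubev, Levit and Tsybakov (1996), by Artiles and Levit (2003) on an interval, and by Levit and Stepanova (2004) on cube-like domains. We know of no such result for twicing or $L_2$ boosting.

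In this paper, Theorem 1 corrects Jo's formulas and extends them to every degree and every fixed $k$. Theorem 2 gives the mean squared error (MSE) of the Gaussian Nadaraya-Watson iteration for a range of growing $k$. Theorem 3 shows that a suitable $k$ makes it exactly minimax over analytic and Gevrey-type classes when the errors are normal. For example, let $D=[0,1]$ and let $\mathcal F$ consist of the real functions that extend analytically, with a given bound, to the ellipse with foci $0,1$ and sum of semi-axes $\rho/2>1/2$. Then

$$\sup_{m\in\mathcal F}\mathrm{MSE}(\widetilde m_k(0))\sim\frac{v(0)}{4f(0)\log^2\rho}\,\frac{(\log n)^2}{n},$$

and under normal errors no estimator has a smaller constant. The rates implied by Jo's statements, under finite smoothness, are $n^{-4/5}$ and $n^{-8/9}$. Our estimator uses no boundary correction and no knowledge of the shape of $D$.

## 2. Asymptotic boundary MSE of repeated twicing

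We begin with fixed $k$ and $D=[0,1]$. Let $K$ be a symmetric density of bounded variation, positive on $(-1,1)$ and zero outside $[-1,1]$. Let $\widehat m$ be the local polynomial smoother of degree $p$ with kernel $K$ and bandwidth $h$. For $\alpha,u\ge0$ put $z(u)=(1,u,\dots,u^p)^T$ and

$$\Gamma(\alpha)=\int_{-\alpha}^{\infty}z(t)z(t)^TK(t)\,dt,\qquad T(\alpha,u)=z(0)^T\Gamma(\alpha)^{-1}z(u-\alpha)K(u-\alpha).$$

Regard $T$ as an integral operator on $[0,\infty)$. Let $T_k(\alpha,u)$ be the kernel of $I-(I-T)^k$, and let $\beta_k=-(I-T)^ku^{p+1}$.

**Theorem 1.** Fix $p\ge0$, $k\ge1$ and $\alpha\ge0$. Suppose that $m\in C^{p+1}[0,1]$, $h\to0$ and $nh\to\infty$. Conditionally on the design,

$$\mathrm{MSE}(\widetilde m_k(\alpha h))=\Big\{h^{p+1}\frac{m^{(p+1)}(0)}{(p+1)!}\beta_k(\alpha)+o_P(h^{p+1})\Big\}^2+\frac{v(0)+o_P(1)}{nhf(0)}\int_0^\infty T_k(\alpha,u)^2du .$$

For every $p$, $k$ and $K$, the continuous function $\beta_k$ is not identically zero. If $p=0$, then $\beta_2(0)>0$ for every $K$. For the uniform kernel, $\beta_2(0)=1/4$ if $p=0$ and $\beta_2(0)=-1/36$ if $p=1$.

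**Proof.** Put $u_i=X_i/h$ and let $\nu_n$ give mass $\{nhf(0)\}^{-1}$ to each $u_i$. By Chebyshev's inequality and monotonicity, $\nu_n[0,u]\to u$ in probability, uniformly on bounded intervals. Hence $\int g\,d\nu_n-\int g\,du\to0$ in probability on such intervals, uniformly over $g$ with bounded supremum and variation.

Applied to the local moment matrix, this shows that the weight of $Y_i$ in $\widehat m(ah)$ is $\{T(a,u_i)+o_P(1)\}/\{nhf(0)\}$, uniformly in $i$ and in bounded $a$. The weight vanishes if $|u_i-a|>1$.

Since $\Gamma^{-1}$ is bounded and Lipschitz, $T$ and its iterated kernels are bounded and have bounded variation in each argument, uniformly in the other. By induction on the powers of $S$ in (1.1), the weight of $Y_i$ in $\widetilde m_k(\alpha h)$ is

$$\frac{T_k(\alpha,u_i)+o_P(1)}{nhf(0)}, \tag{2.1}$$

and it vanishes if $u_i>\alpha+k$.

(i) Bias and variance

The weights reproduce polynomials of degree $p$ exactly. For bounded $u$, $m(hu)$ equals such a polynomial plus $h^{p+1}\{m^{(p+1)}(0)u^{p+1}/(p+1)!+o(1)\}$. With (2.1) this gives the bias. Squaring (2.1), multiplying by $v(X_i)$ and summing gives the variance.

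(ii) The bias constant

We have $\beta_1(\alpha)=-Q_\alpha(0)$, where $Q_\alpha$ is the monic orthogonal polynomial of degree $p+1$ for the weight $K$ on $[-\alpha,1]$. Its smallest zero is continuous in $\alpha$. It is positive at $\alpha=0$ and, by symmetry, nonpositive at $\alpha=1$. Thus $\beta_1(0)\ne0$, while $\beta_1$ vanishes somewhere. It follows that $g=\beta_1-\beta_1(1)$ is continuous, nonzero and supported in $[0,1]$. Since $T$ preserves constants, $\beta_k=(I-T)^{k-1}g$ for $k\ge2$.

On $[1,\infty)$, $T$ acts by convolution with a function whose support ends at $1$. By the theorem of Titchmarsh (1926), the right endpoints of the supports of compactly supported integrable functions add under convolution. So if the support of a continuous function ends at $b>0$, the support of its image under $I-T$ ends at $b+1$. By induction, $\beta_k\not\equiv0$.

For $p=0$, $\beta_1(\alpha)$ is the mean of $K$ truncated to $[-\alpha,1]$, which decreases strictly on $[0,1]$. Hence

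$$\beta_2(0)=\int_0^1T(0,u)\{\beta_1(0)-\beta_1(u)\}\,du>0.$$

For the uniform kernel and $\alpha\le1$, $\beta_1(\alpha)$ equals $(1-\alpha)/2$ if $p=0$ and $-(1-4\alpha+\alpha^2)/6$ if $p=1$. Applying $I-T$ at $0$ gives $\beta_1(0)/2=1/4$ and $\beta_1(0)/6=-1/36$. ∎

Thus both theorems of Jo (1997) fail. Since $\beta_2(0)$ is continuous in $K\in L^1$, the local linear counterexample persists for smooth kernels. The gap is in the derivation of his equation (2.6). There the first-stage bias coefficient is expanded as though its derivative were bounded, but it changes by a fixed amount over a distance $h$.

We now let $k$ grow and return to a general convex body $D$. From here on, $\widehat m$ is the Nadaraya-Watson smoother with kernel

$$G(y,z)=\exp\{-|y-z|^2/(2h^2)\}.$$

Define the *effective degree* $N>h^{-2}$ by $(Nh^2)^N=k$, and put

$$B=Nh^2,\qquad \delta=(\log B)^{-1/2},\qquad N_\pm=(1\pm\delta)N .$$

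We assume that

$$0<h\le1,\qquad h^2\log k\to\infty,\qquad N^{2d+1}\log n=o(n). \tag{2.2}$$

The bandwidth may be fixed or tend to zero. Since $h^2\log k=B\log B$, we have $N\ge B\to\infty$ and $\delta\to0$. Also $k^\delta=\exp(N\sqrt{\log B})$ dominates $C^N$ for every $C$, and hence every power of $N$ and of $1/h$.

Let $\Pi_t$ be the polynomials of total degree at most $t$. Write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and Lebesgue $L^2$ norms on $D$. For a measure $\mu$ on $D$, put

$$\mathcal E_t(m)=\inf_{P\in\Pi_t}\|m-P\|_\infty,\qquad \Lambda_t(x;\mu)=\sup_{P\in\Pi_t}\frac{P(x)^2}{\int P^2d\mu}.$$

We write $\Lambda_t(x)$ when $\mu$ is Lebesgue measure. This is the reciprocal of the Christoffel function; for $D=[0,1]$, $\Lambda_t(0)=(\lfloor t\rfloor+1)^2$. Below, $c$ and $C$ are positive constants independent of $n$ and $x$, and all limits are uniform in $x\in D$.

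For $\gamma>0$ and $0<r\le1$, a class $\mathcal F$ of continuous functions has *type* $(\gamma,r)$ if, for some $L,L_0>0$ and all integers $j\ge0$,

(a) every $m\in\mathcal F$ satisfies $\|m\|_\infty\le L$ and $\mathcal E_j(m)\le Le^{-\gamma j^r}$;

(b) $\mathcal F$ contains every $P\in\Pi_j$ with $\|P\|_\infty\le L_0e^{-\gamma j^r}$.

The set of all functions satisfying (a) is an example. It is an analytic class for $r=1$ and a Gevrey-type class for $r<1$. By Bernstein's theorems on polynomial approximation, the ellipse class of Section 1 has type $(\log\rho,1)$.

We need two standard facts. First, $\|\nabla P\|_\infty\le Ct^2\|P\|_\infty$ for $P\in\Pi_t$ (Wilhelmsen, 1974). So $|P|\ge\|P\|_\infty/2$ on a subset of $D$ of volume at least $ct^{-2d}$, which gives

$$c\le\Lambda_t(x)\le Ct^{2d},\qquad t\ge1. \tag{2.3}$$

Second, the Taylor coefficients $c_a$ of $P\in\Pi_t$ at any point of $D$ satisfy

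$$\sum_a|c_a|\le C^t\|P\|_\infty. \tag{2.4}$$

This follows by expanding $P$ in Chebyshev polynomials on a cube inside $D$ and using Cauchy's estimates.

The next lemma rests on the smallness of incomplete polynomials, a phenomenon due to Lorentz (1977).

**Lemma 1.** If $N\to\infty$ and $M\sim N$, then $\Lambda_M(x)\sim\Lambda_N(x)$.

**Proof.** We may take integers $M>N$. Put $l=M-N$, fix $t\in(0,1)$ and let $\tau=\sqrt t$. Let $\ell_1,\dots,\ell_l$ be the Lagrange polynomials for the nodes $s_i=\tau+(1-\tau)i/l$. Then

$$\sum_i|\ell_i(t)|\le\Big(\frac{l}{1-\tau}\Big)^{l-1}\frac{2^{l-1}}{(l-1)!}\le\Big(\frac{2e}{1-\tau}\Big)^l .$$

The numbers $\eta_i=(t/s_i)^{N+1}\ell_i(t)$ satisfy $\sum_i\eta_is_i^j=t^j$ for $N<j\le M$. Since $l=o(N)$,

$$\eta:=\sum_i|\eta_i|\le\tau^{N+1}\{2e/(1-\tau)\}^l\to0.$$

For $P\in\Pi_M$ put $P_s(y)=P(x+s(y-x))$. Convexity gives $\|P_s\|_2\le s^{-d/2}\|P\|_2$ for $0<s\le1$. The polynomial $Q=P_t-\sum_i\eta_iP_{s_i}$ lies in $\Pi_N$, because its homogeneous parts about $x$ of higher degree cancel. Moreover $|Q(x)|\ge(1-\eta)|P(x)|$ and $\|Q\|_2\le t^{-d/2}(1+\eta)\|P\|_2$. Hence

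$$\Lambda_N(x)\le\Lambda_M(x)\le t^{-d}\Big(\frac{1+\eta}{1-\eta}\Big)^2\Lambda_N(x).$$

Let $N\to\infty$ and then $t\to1$. ∎

Let $U_x=\{y\in D:|y-x|\le hB^{-1/4}\}$. Call a sequence of positive weights $\omega$ on $D$ *flat* if $\sup\omega/\inf\omega$ is bounded and $\omega(y)/\omega(x)\to1$ uniformly for $y\in U_x$. Fixed positive continuous functions are flat, as are products and reciprocals of flat weights. With $R=2\,\mathrm{diam}\,D$, put

$$\phi_j(y)=(1-|y-x|^2/R^2)^j.$$

The following lemma adapts the localization argument of Kroó and Lubinsky (2013).

**Lemma 2.** Assume (2.2). Let $\mu$ be a sequence of measures on $D$ such that $\Lambda_M(x;\mu)\sim\lambda_n(x)$ whenever $M\sim N$. Let $\omega$ be flat and $M\sim N$. Let $P^*$ minimize $\int P^2d\mu$ over $P\in\Pi_M$ with $P(x)=1$. Then

$$\Lambda_M(x;\omega\mu)\sim\frac{\lambda_n(x)}{\omega(x)},\qquad \int P^{*2}\omega\,d\mu\sim\frac{\omega(x)}{\lambda_n(x)}.$$

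**Proof.** Take $j=\lceil\delta N\rceil$. Then $\phi_j^2\le1$ on $D$, and $\phi_j^2\le\exp(-2\delta B^{1/2}/R^2)\to0$ outside $U_x$. Hence $\phi_j^2\le(1+o(1))\omega/\omega(x)$ on $D$. Since $M+2j\sim N$, every $P\in\Pi_M$ satisfies

$$P(x)^2\le(1+o(1))\lambda_n(x)\int P^2\phi_j^2\,d\mu. \tag{2.5}$$

This gives the upper bound for $\Lambda_M(x;\omega\mu)$.

For $P=P^*$ we also have $\lambda_n(x)\int P^{*2}d\mu\to1$. So (2.5) forces $\lambda_n(x)\int P^{*2}(1-\phi_j^2)\,d\mu\to0$. The part of $\int P^{*2}d\mu$ outside $U_x$ is therefore $o(1/\lambda_n(x))$. This proves the second assertion, which implies the lower bound in the first. ∎

In Theorems 2 and 3 the MSE is unconditional.

**Theorem 2.** Assume (2.2). Uniformly in $x\in D$ and in measurable $m$ with $\|m\|_\infty\le L$,

$$\mathrm{MSE}(\widetilde m_k(x))=b_n(x,m)^2+\frac{v(x)\Lambda_N(x)}{nf(x)}\{1+o(1)\},$$

where, for large $n$,

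$$0\le b_n(x,m)\le C\Lambda_N(x)^{1/2}\mathcal E_{N_-}(m)+Lk^{-\delta/3}. \tag{2.6}$$

If $\mathcal F$ has type $(\gamma,r)$, then

$$\sup_{m\in\mathcal F}b_n(x,m)=\exp\{-(1+o(1))\gamma N^r\}. \tag{2.7}$$

**Proof.** Let $\mu_n$ be the empirical measure of the design, and let $q(y)=\int G(y,z)\,d\mu_n(z)$.

(i) Reduction to regular designs

Put $\zeta=(N^{2d+1}\log n/n)^{1/4}\to0$, and let $\Omega_n$ be the event

$$\Big|\int P^2d\mu_n-\int_DP^2f\Big|\le\zeta\int_DP^2f\quad\text{for all }P\in\Pi_{2N}.$$

As in Cohen, Davenport and Leviatan (2013), we use the matrix Chernoff inequality (Tropp, 2012). It states that the average of $n$ independent nonnegative definite $l\times l$ matrices, each with mean $I$ and norm at most $A$, is within $\zeta<1$ of $I$ in norm, except with probability at most $2l\exp\{-n\zeta^2/(3A)\}$.

Apply this to the Gram matrix of an $L^2(f)$-orthonormal basis of $\Pi_{2N}$. Here $l\le CN^d$, and $A\le CN^{2d}$ by (2.3). Since $k\le n^N$,

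$$\Pr(\Omega_n^c)\le CN^d\exp(-c\zeta^{-2}N\log n)=o(k^{-2}n^{-3}).$$

The matrix $S$ is stochastic. It is also self-adjoint and nonnegative definite for the inner product with weights $q(X_i)\in[1/n,1]$. So its spectrum lies in $[0,1]$, and $\psi(S)$ has Euclidean operator norm at most $k\sqrt n$. The conditional MSE is thus always at most $Ck^2n^2$, and $\Omega_n^c$ contributes $o(1/n)$.

Let $\mathrm{bias}(m)$ denote the conditional bias at $x$, and define

$$b_n(x,m)^2=E\{\mathrm{bias}(m)^2\,1_{\Omega_n}\}.$$

From now on we work on $\Omega_n$; all estimates are uniform over this event.

For $0\le j\le N$ we have $\int\phi_j^2d\mu_n\asymp\int_D\phi_j^2\asymp(1+j)^{-d/2}$. Take $j_1=\lceil R^2/(4h^2)\rceil$ and $j_2=\lfloor R^2/(16h^2)\rfloor$, which are at most $N$ for large $n$. On $D$,

$$\phi_{j_1}^2\le G(x,\cdot),\qquad G(x,\cdot)+h|\nabla_xG(x,\cdot)|\le C\phi_{j_2}^2 .$$

Hence $q\asymp h^d$ and $|\nabla q|\le Ch^{d-1}$ on $D$, so $q$ is flat. By Lemmas 1 and 2 and the definition of $\Omega_n$,

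$$\Lambda_M(x;\mu_n)\sim\Lambda_N(x)/f(x)\quad\text{whenever }M\sim N.$$

Thus Lemma 2 applies to $\mu_n$, with $\lambda_n=\Lambda_N/f$.

(ii) The equivalent kernel

Let $H$ be the reproducing kernel Hilbert space of $G$. The function $y\mapsto G(y,z)\sum_ac_a(y-z)^a$ has squared norm $\sum_ac_a^2h^{2|a|}a!$ in $H$ (Steinwart, Hush and Scovel, 2006). For $|a|\le N_-$ we have $h^{2|a|}a!\le B^{N_-}=k^{1-\delta}$. As $q$ is an average of the functions $G(\cdot,X_i)$, (2.4) gives

$$\|Pq\|_H\le C^Nk^{(1-\delta)/2}\|P\|_\infty,\qquad P\in\Pi_{N_-}. \tag{2.8}$$

By the reproducing property, every $j$th derivative of $g\in H$ in a unit direction is bounded by

$$\|g\|_Hh^{-j}\{(2j)!/(2^jj!)\}^{1/2}\le\|g\|_Hh^{-j}(2^jj!)^{1/2}.$$

The corresponding Taylor remainder on $D$ is at most $\|g\|_H\{2eR^2/(jh^2)\}^{j/2}$. Taking $j=\lfloor N_+\rfloor+1$ gives

$$\mathcal E_{N_+}(g)\le C^Nk^{-(1+\delta)/2}\|g\|_H,\qquad g\in H. \tag{2.9}$$

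Equip $\mathbb R^n$ with the inner product $n^{-1}\sum q(X_i)y_iy_i'$, and define $\iota:H\to\mathbb R^n$ by $(\iota g)_i=g(X_i)/q(X_i)$. Then $\iota^*y=n^{-1}\sum y_iG(\cdot,X_i)$ and $\iota\iota^*=S$. The operator $\Sigma=\iota^*\iota$ has spectrum in $[0,1]$, and

$$\langle\Sigma g,g'\rangle_H=\int gg'q^{-1}d\mu_n .$$

With $\xi=G(\cdot,x)/q(x)$, formula (1.1) becomes

$$\widetilde m_k(x)=\frac1n\sum_iW(X_i)Y_i,\qquad W=\psi(\Sigma)\xi\in H .$$

Put $\theta=1/(Nk)$, $\kappa=\Lambda_N(x)/\{f(x)q(x)\}$ and

$$V=\langle\xi,(\Sigma+\theta I)^{-1}\xi\rangle_H=\sup\Big\{\frac{g(x)^2}{q(x)^2}:\int g^2q^{-1}d\mu_n+\theta\|g\|_H^2\le1\Big\}.$$

We claim that

$$V\le(1+o(1))\kappa. \tag{2.10}$$

Let $g$ satisfy the constraint. Then $\|g\|_H\le\sqrt{Nk}$, so (2.9) gives $Q\in\Pi_{N_+}$ with $\|g-Q\|_\infty\le k^{-\delta/3}=o(h^d)$. It follows that $\int Q^2q^{-1}d\mu_n\le1+o(1)$. Lemma 2 with $\omega=1/q$ yields

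$$Q(x)^2\le(1+o(1))\,q(x)\Lambda_N(x)/f(x).$$

The right side is at least $ch^d$, so the same bound holds for $g(x)^2$. This proves (2.10). In particular, $V\le C^N$.

We now use the spectral calculus customary for early stopping (Yao, Rosasco and Caponnetto, 2007). On $[0,1]$ we have $0\le t\psi(t)\le1$, $0\le\psi\le k$ and $(1-t)^{2k}(t+\theta)\le1/k$. Therefore

$$\int W^2q^{-1}d\mu_n\le\Big(1+\frac1N\Big)V,\qquad \|W\|_H^2\le2kV,\qquad \|(I-\Sigma)^k\xi\|_H^2\le\frac Vk. \tag{2.11}$$

(iii) Upper bound for the bias

For $P\in\Pi_{N_-}$,

$$P(x)-\int WP\,d\mu_n=\langle\xi-\Sigma W,Pq\rangle_H=\langle(I-\Sigma)^k\xi,Pq\rangle_H .$$

By (2.8) and (2.11),

$$|\mathrm{bias}(P)|\le C^Nk^{-\delta/2}\|P\|_\infty\le\tfrac12k^{-\delta/3}\|P\|_\infty. \tag{2.12}$$

Let $P$ be a best approximation to $m$ in $\Pi_{N_-}$, so that $\|P\|_\infty\le2L$. By (2.10) and (2.11), $\int W^2d\mu_n\le C\Lambda_N(x)$. Hence

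$$|\mathrm{bias}(m-P)|\le\{1+C\Lambda_N(x)^{1/2}\}\mathcal E_{N_-}(m).$$

With (2.12) and (2.3) this proves (2.6). The upper bound in (2.7) follows from (a), (2.3) and $r\le1$.

(iv) Approximation of the variance

Let $P^*$ be the minimizer in Lemma 2 for $\mu_n$ and $M=N_-$, and put $W^*=\kappa qP^*$. By (2.3), $\|P^*\|_\infty\le CN^d$. So (2.12) gives $\int WP^*d\mu_n\to1$. Lemma 2 gives $\int P^{*2}q\,d\mu_n\sim1/\kappa$. With (2.10) and (2.11), these imply

$$\int(W-W^*)^2q^{-1}d\mu_n\le(1+o(1))\kappa-2(1+o(1))\kappa+(1+o(1))\kappa=o(\kappa).$$

Thus $\int v(W-W^*)^2d\mu_n=o(\Lambda_N(x))$. By Lemma 2 with $\omega=vq^2$,

$$\int vW^{*2}d\mu_n\sim\kappa^2\,\frac{v(x)q(x)^2f(x)}{\Lambda_N(x)}=\frac{v(x)\Lambda_N(x)}{f(x)}.$$

The conditional variance is $n^{-1}\int vW^2d\mu_n$, so it has the stated form.

(v) Lower bound for the bias

By (2.9) and (2.11), some $Q\in\Pi_{N_+}$ satisfies $\|W-Q\|_\infty\le k^{-\delta/3}$. The estimator reproduces constants, so $\int W\,d\mu_n=1$ and hence $\|Q\|_2\ge c$. By (2.3), a ball of radius $cN^{-2}$ about $x$ carries at most half of $\|Q\|_2^2$. Since each $(y_i-x_i)Q(y)$ belongs to $\Pi_{2N}$,

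$$\int|y-x|^2Q^2d\mu_n\ge c\int_D|y-x|^2Q^2dy\ge cN^{-4}\|Q\|_2^2 .$$

The polynomial $P=|y-x|^2Q/\|Q\|_2$ vanishes at $x$ and has $\|P\|_2\le C$. Its bias is

$$\int WP\,d\mu_n\ge cN^{-4}-Ck^{-\delta/3}\ge cN^{-4}.$$

This $P$ depends on the design, so expand it in a fixed Lebesgue-orthonormal basis $(P_j)$ of $\Pi_{N_++2}$. The Cauchy-Schwarz inequality gives $\sum_j\mathrm{bias}(P_j)^2\ge cN^{-8}$ on $\Omega_n$. Taking expectations, $b_n(x,P_j)^2\ge cN^{-8-d}$ for some $j$. By (2.3) and (b), $\mathcal F$ contains $cN^{-d}\exp\{-\gamma(N_++2)^r\}P_j$. This proves the lower bound in (2.7). ∎

The bias in (2.7) can now be made negligible at no first-order cost in variance.

**Theorem 3.** Let $\mathcal F$ have type $(\gamma,r)$, and put $N_*=\{\log n/(2\gamma)\}^{1/r}$. Choose $0<h\le1$ with $N_*h^2\to\infty$, and set

$$\delta_*=\{\log(N_*h^2)\}^{-1/2},\qquad N_1=(1+3\delta_*)N_*,\qquad J=\lceil N_1\log_2(N_1h^2)\rceil .$$

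After $J$ twicings, that is, for $k=2^J$,

$$\sup_{m\in\mathcal F}\mathrm{MSE}(\widetilde m_k(x))\sim\frac{v(x)\Lambda_{N_*}(x)}{nf(x)}\quad\text{uniformly in }x\in D. \tag{2.13}$$

If $\varepsilon$ given $X$ is normal, then also

$$\inf_{\check m}\sup_{m\in\mathcal F}\mathrm{MSE}(\check m(x))\sim\frac{v(x)\Lambda_{N_*}(x)}{nf(x)}\quad\text{uniformly in }x\in D, \tag{2.14}$$

where the infimum is over all estimators, including those that use $f$ and $v$. If only $J'\sim aJ$ twicings are made, with $0<a<1$, the left side of (2.13) is $n^{-a^r+o(1)}$.

**Proof.**

(i) Risk of the twicing estimator

For large $n$ the effective degree satisfies $N_1\le N\le N_1+1$. So (2.2) holds, $\delta\le\delta_*$ and $N_--1\ge(1+\delta_*)N_*$. Using $(1+\delta_*)^r\ge1+r\delta_*/2$ and $\delta_*\ge(\log N_*)^{-1/2}$, we get

$$\sup_{m\in\mathcal F}n\,\mathcal E_{N_-}(m)^2\le L^2n^{-r\delta_*/2}\to0.$$

Since $N\ge c\log n$, also $nk^{-2\delta/3}\to0$. Now (2.13) follows from Theorem 2 and Lemma 1.

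With $J'\sim aJ$ twicings, the relation $B\log B=h^2\log k$ gives $N\sim aN_*$. The worst-case squared bias in (2.7) is then $n^{-a^r+o(1)}$, and the variance is $n^{-1+o(1)}$.

(ii) Lower bound for all estimators

We use the customary one-parameter reduction. Let $M=\{1-(\log n)^{-1/2}\}N_*$, and let $P^*$ be the minimizer in Lemma 2 for Lebesgue measure and degree $M$. Fix $A>0$ and put $t_n=A\{\Lambda_M(x)/n\}^{1/2}$. For $|t|\le t_n$, (2.3) gives

$$\|tP^*\|_\infty\le CAM^dn^{-1/2},\qquad\text{whereas}\qquad e^{-\gamma M^r}\ge n^{-1/2}e^{r\sqrt{\log n}/2}.$$

By (b), all the functions $m=tP^*$ lie in $\mathcal F$ for large $n$. In this family $m(x)=t$. By Lemmas 1 and 2, the Fisher information is

$$\mathcal I=n\int_DP^{*2}f/v\sim\frac{nf(x)}{v(x)\Lambda_{N_*}(x)}.$$

The van Trees inequality (Gill and Levit, 1995), with prior density $t_n^{-1}\cos^2\{\pi t/(2t_n)\}$ on $[-t_n,t_n]$, bounds the Bayes risk of every estimator below by $(\mathcal I+\pi^2/t_n^2)^{-1}$. Letting $n\to\infty$ and then $A\to\infty$, and using (2.13), we obtain (2.14). ∎

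## 3. Concluding Remarks

The constant in Theorem 3 is explicit in the usual domains. For $D=[0,1]$, Legendre polynomials give $\Lambda_N(0)\sim N^2$, which yields the formula in Section 1. At a fixed interior point they give $\Lambda_N(x)\sim N/\{\pi\sqrt{x(1-x)}\}$. At the vertex $0$ of $[0,1]^d$ we have $\Lambda_N(0)\sim2^dN^{2d}/(2d)!$, so the risk there is asymptotic to

$$\frac{2^d\,v(0)}{(2d)!\,nf(0)}\Big(\frac{\log n}{2\gamma}\Big)^{2d/r}.$$

The same $h$ and $J$ serve at all points. For $r=1$ and fixed $h$, $J$ has order $\log n\log\log n$. If $h\to0$ with $h^2\log n$ diverging slowly, $J/\log n$ diverges as slowly as desired.

The proof shows that repeated twicing acts like polynomial least squares of degree $N$. It nearly reproduces $\Pi_{N_-}$, and its equivalent kernel nearly belongs to $\Pi_{N_+}$. Barthelmé et al. (2023) found a related link between Gaussian process regression and polynomial regression, for fixed $n$ and $h\to\infty$.

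Theorem 2 also applies under finite smoothness. If $m\in C^s[0,1]$ with $s\ge2$, Jackson's theorem and $N\asymp n^{1/(2s)}$ give an MSE of order at most $n^{-1+1/s}$ on the whole interval. This is smaller than $n^{-4/5}$ for $s>5$ and than $n^{-8/9}$ for $s>9$. It is not the minimax rate for $C^s$, and exact optimality is claimed only for classes of type $(\gamma,r)$.

The choice of $J$ requires $\gamma$ and $r$. The analysis assumes exact arithmetic, which matters because $k$ grows faster than any power of $n$. We have not treated a growing number of passes of the local linear smoother.
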